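\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\cost}{\mathrm{cost}}

\title{Convex Learning for Timely Classification\\ with Sharp Horizon-Free Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A timely classifier watches a trajectory and decides when to stop and which label to give,
trading sensitivity and specificity against monitoring cost. Such rules are usually learned
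through a value recursion, and it has been unclear how much harder they are to learn than
ordinary risk predictions. We show that the worst-case price is exactly a factor of four,
whatever the horizon. For a given price of monitoring, the optimal rules for all risk
thresholds are the exit rules of one sequence of nested intervals. This sequence minimizes a
convex loss, the Brier score plus the area of the intervals, and its excess loss is twice the
excess risk integrated over thresholds. Our main theorem is that any $N$ candidates can be
combined with cumulative regret at most $2\log N$ under this loss, for every number of
patients, horizon, cost schedule and data sequence. The constant $2$ is optimal as soon as
there are two decision times, whereas it is $1/2$ for one. As consequences, decision boundaries
are learned at the minimax rate of nonparametric regression without a margin condition, and a
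linear program turns the fits into rules that meet sensitivity and cost constraints with high
probability and have nearly optimal specificity.
\end{abstract}

\noindent\textit{Keywords:} Mixability; Neyman--Pearson classifier; Pareto front; proper
scoring rule; sequential decision-making.

\section{Introduction}\label{sec:intro}

In glucose monitoring, disease surveillance and staged diagnostic testing, each new measurement
may improve a classification but also delays it. \citet{qiu} formalize this conflict by
maximizing specificity under constraints on sensitivity and monitoring cost. They describe the
optimal rule by a value recursion and fit it by temporal-difference learning with primal--dual
updates. Their theory concerns the population problem. It leaves open how many trajectories are
needed, whether that number must grow with the number $T$ of decision times, and whether a
fitted rule meets its constraints on new patients.

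Guarantees for learned stopping rules are commonly stated for a fixed horizon.
\citet{egloff} analyzes backward regression of continuation values, and \citet{ebihara} use
backward regression for early classification. \citet{yu} shares one model across costs and
horizons, and bounds the loss of the resulting rule by a sum of one Bellman residual per
decision time. \citet{belomestny} obtains fast rates for direct search over stopping regions
under a margin condition at every date.

Another line of work replaces the recursion by a single surrogate loss. \citet{wang} give a
convex upper bound for a cascade of fixed classifiers, and \citet{liu} establish Bayes
consistency of surrogate losses for cascades. In both, the target is a given weighting of error
and cost. For dynamic treatment regimes, broad classes of convex surrogates are inconsistent
\citep{laha}.

The case $T=1$ shows what one would like to have. There, (i) least squares estimates a risk
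score whose thresholds give all the optimal classifiers; (ii) excess squared error is an
integral of excess classification risks over thresholds \citep{schervish}; and (iii) the loss is
mixable, so that combining $N$ predictors costs only $\frac12\log N$ in total
\citep{vovk,haussler}. We prove that all three properties extend to every horizon. The score
becomes a shrinking interval, and $\frac12\log N$ becomes $2\log N$, which cannot be improved
(Theorem~\ref{thm:main}). The last property is the least expected, because monitoring cost
enters the loss linearly, may be arbitrarily large, and is incurred through decisions that
cannot be reversed.

Several ingredients have precedents. Solving a family of stopping problems by running extrema
of an index goes back to \citet{whittle} and \citet{bank}, and a pair of indices for a single
optional inspection appears in \citet{doval}. Recovering a family of binary problems from the
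level sets of one convex problem is familiar from total variation denoising \citep{chambolle}.
Exponential weighting and lower bounds from random experts follow \citet{vovk}, and the passage
from mixability to fast rates follows \citet{vanerven}. To our knowledge, the loss, its exact
mixability constant and the horizon-free quadratic approximation bound are new.

Section~\ref{sec:rules} represents the optimal rules as the solution of a convex problem.
Section~\ref{sec:est} gives the main theorem, the learning rates and the constraint guarantee.
Section~\ref{sec:ex} treats two model classes, and Section~\ref{sec:disc} discusses
limitations. All proofs are in the Supplement that follows the main text.

\section{Optimal Sequential Rules as Nested Intervals}\label{sec:rules}

Let $X_{1:T}$ be a trajectory with $X_t\in\mathbb R^d$, and let $Y\in\{0,1\}$ be the outcome.
Their joint law is arbitrary, apart from $p_y=\PP(Y=y)>0$. Write $\mu_t=\E[Y\mid X_{1:t}]$. The
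accumulated costs $0=C_1\le\dots\le C_T$ are bounded. The increment $\Delta_t=C_{t+1}-C_t$ is a
known function of $X_{1:t}$, so costs may be patient-specific. We set $\Delta_T=0$.

\subsection{The constrained problem and its Lagrangian}

A rule $\delta=(\tau,\varphi)$ consists of a stopping time $\tau\le T$ and a decision
$\varphi\in\{0,1\}$ made at time $\tau$. It may use independent randomization. Let
$\FPR(\delta)=\E[\varphi\mid Y=0]$, $\TPR(\delta)=\E[\varphi\mid Y=1]$ and
$\cost(\delta)=\E C_\tau$. The problem of \citet{qiu} has value
\begin{equation}\label{eq:np}
\FPR^*(\beta,\gamma)=\inf\{\FPR(\delta):\ \TPR(\delta)\ge\beta,\ \cost(\delta)\le\gamma\}.
\end{equation}
For a threshold $c\in[0,1]$ and a price $\lambda\ge0$, define
\begin{equation}\label{eq:risk}
R_{\lambda,c}(\delta)=\E\big[c(1-Y)\varphi+(1-c)Y(1-\varphi)+\lambda C_\tau\big]
=(1-c)p_1-\E\big[(Y-c)\varphi-\lambda C_\tau\big],
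\end{equation}
and let $R^*_{\lambda,c}$ be its minimum. Up to a positive factor and an additive constant,
this is the Lagrangian of \eqref{eq:np}. Multipliers $a$ for cost and $b$ for sensitivity
correspond to $c=p_1/(p_1+bp_0)$ and $\lambda=ap_0c$. We fix $\lambda$ until
Section~\ref{sec:cons}.

\subsection{Bands and funnels}

A \emph{band} is a sequence $g=(l_t,u_t)_{t\le T}$, where $l_t$ and $u_t$ are measurable
functions of $X_{1:t}$ with $0\le l_t\le u_t\le1$ and $l_T=u_T$. For $c\in[0,1)$, its
\emph{exit rule} $\delta_c(g)$ acts at time $t$ as follows:
\[
\text{stop with }\varphi=1\text{ if }c<l_t,\qquad
\text{stop with }\varphi=0\text{ if }c\ge u_t,\qquad
\text{continue otherwise.}
\]
Distances between bands are in the supremum norm over endpoints, times and trajectories.

A \emph{funnel} is a band whose intervals are nested and decreasing. Any band $g$ is turned
into a funnel $\bar g=(L_t,U_t)_{t\le T}$ by starting from $[L_0,U_0]=[0,1]$ and clipping:
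\begin{equation}\label{eq:clip}
L_t=\operatorname{median}(L_{t-1},l_t,U_{t-1}),\qquad
U_t=\operatorname{median}(L_{t-1},u_t,U_{t-1}).
\end{equation}
The interval $[L_t,U_t)$ consists of the thresholds still undecided after time $t$. It shrinks
to a point $Z_g=L_T=U_T$, which we call the \emph{final score}.

The value recursion for \eqref{eq:risk} is $V_T(c)=(\mu_T-c)^+$ and
\begin{equation}\label{eq:V}
V_t(c)=\max\big\{0,\ \mu_t-c,\ \E[V_{t+1}(c)\mid X_{1:t}]-\lambda\Delta_t\big\}.
\end{equation}
Define the \emph{optimal boundaries} $g^*=(l^*_t,u^*_t)_{t\le T}$ by
\[
l^*_t=\max\{c\in[0,1]:V_t(c)=\mu_t-c\},\qquad u^*_t=\min\{c\in[0,1]:V_t(c)=0\}.
\]

\begin{prop}\label{prop:band}
For every band $g$ and $c\in[0,1)$, the rules $\delta_c(g)$ and $\delta_c(\bar g)$ coincide,
and their decision is $\one(Z_g>c)$. Moreover, $g^*$ is a band, and $\delta_c(g^*)$ minimizes
$R_{\lambda,c}$ for every $c\in[0,1)$.
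\end{prop}

Thus the optimal sequential decisions threshold one statistic, as in the Neyman--Pearson lemma.
In particular, the order-statistic method of \citet{tong}, applied to $Z_g$, controls the
sensitivity of the exit rule of any fitted band.

\subsection{A convex loss for all thresholds}

Define the \emph{sequential Brier loss} of a band on one labeled trajectory by
\begin{equation}\label{eq:loss}
\ell(g)=Y\Big(1-\min_t u_t\Big)^2+(1-Y)\Big(\max_t l_t\Big)^2
+2\lambda\sum_{t<T}\Delta_t(u_t-l_t).
\end{equation}
Bands form a convex set, and $\ell$ is convex on it. For a funnel the first two terms add up to
$(Y-Z_g)^2$, and the sum is the area of the funnel on the cost scale. Let $f^*=\overline{g^*}$
be the optimal funnel, let $Z^*$ be its final score, and put
$\cE_\lambda(g)=\E\ell(g)-\E\ell(f^*)$.

\begin{thm}\label{thm:loss}
For every band $g$ we have $\ell(\bar g)\le\ell(g)$, and
\begin{equation}\label{eq:identity}
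\E(Z_g-Z^*)^2\ \le\ 2\int_0^1\big\{R_{\lambda,c}(\delta_c(g))-R^*_{\lambda,c}\big\}\,dc
\ =\ \cE_\lambda(\bar g)\ \le\ \cE_\lambda(g).
\end{equation}
In particular, $f^*$ minimizes $\E\ell$ over all bands.
\end{thm}

The loss contains no continuation value or other estimated target. The recursion \eqref{eq:V}
is needed only for the analysis.

\section{Estimating the Optimal Rules at a Horizon-Free Price}\label{sec:est}

\subsection{Combining candidate bands}

Let $g^1,\dots,g^N$ be bands, with funnels $(L^j_t,U^j_t)$ and widths $W^j_t=U^j_t-L^j_t$. Let
$\pi$ be a probability vector. We reweight the candidates \emph{within} a trajectory as their
costs accrue. For $s\in[0,2\lambda\Delta_t]$, put
\[
A^j_t(s)=2\lambda\sum_{r<t}\Delta_rW^j_r+sW^j_t,
\]
and let $\langle\cdot\rangle_{t,s}$ be the average over $j$ with weights proportional to
$\pi_j\exp\{-A^j_t(s)/2\}$. With $\psi(x)=e^{-x^2/2}$, define
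$\tilde l_t(s),\tilde u_t(s)\in[0,1]$ by
\[
\psi(\tilde l_t(s))=\langle\psi(L_t)\rangle_{t,s},\qquad
\psi(1-\tilde u_t(s))=\langle\psi(1-U_t)\rangle_{t,s}.
\]
The combined band $g^\pi$ has endpoints
\begin{equation}\label{eq:agg}
l^\pi_t=\max_s\tilde l_t(s),\qquad u^\pi_t=\max\Big\{l^\pi_t,\ \min_s\tilde u_t(s)\Big\},
\end{equation}
which depend only on $X_{1:t}$. Algorithm~\ref{alg} applies this construction to successive
patients. We write $\ell_i$ for the loss on patient $i$.

\begin{algorithm}[ht]
\caption{Combining the bands $g^1,\dots,g^N$.}\label{alg}
\begin{algorithmic}
\State Initialize $\pi_j\gets1/N$.
\For{$i=1,2,\dots$}
\State Issue the band $\hat g_i\gets g^\pi$ of \eqref{eq:agg}, and observe the trajectory and
outcome of patient $i$.
\State Set $\pi_j\gets\pi_j\exp\{-\ell_i(g^j)/2\}$ and renormalize.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
\begin{enumerate}
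\item For every horizon, cost schedule and $\lambda\ge0$, $g^\pi$ is a band, and on every
trajectory and for both outcomes,
\begin{equation}\label{eq:mix}
\ell(g^\pi)\le-2\log\sum_{j=1}^N\pi_je^{-\ell(g^j)/2}.
\end{equation}
Consequently, for every $n$ and every sequence of $n$ patients, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\ell_i(\hat g_i)-\min_j\sum_{i=1}^n\ell_i(g^j)\le2\log N.
\end{equation}
\item Let $T\ge2$, let the costs be deterministic with $C_2>0$, and let $0<\kappa<2$. There
exist $\lambda>0$ and, for each $n$, a law and $N=N_n\to\infty$ bands with the following
property. On $n$ independent patients, every algorithm that issues $\hat g_i$ on the basis of
the first $i-1$ patients makes the left side of \eqref{eq:regret} at least $\kappa\log N$, with
probability tending to one.
\end{enumerate}
\end{thm}

For $T=1$ the loss is the squared error, whose optimal constant is $1/2$
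\citep{vovk,haussler}. Allowing a second decision time therefore multiplies the worst-case
regret by four, and further decision times add nothing.

Inequality \eqref{eq:mix} also gives an exponential moment bound, valid for every law, that
takes the place of a margin condition.

\begin{cor}\label{cor:central}
Every band $g$ satisfies $\E\exp[-\{\ell(g)-\ell(f^*)\}/2]\le1$. If $f^*_Q$ is the optimal
funnel for a working model $Q$ and the true law is $P$, then
$\cE_\lambda(f_Q^*)\le2\,\mathrm{KL}(P\,\|\,Q)$.
\end{cor}

\subsection{Approximation and estimation errors}

Boundary errors of size $\varepsilon$ occur at each of the $T$ times, and a rule that waits too
long pays for them repeatedly. Narrowing the band prevents this. Let $g^{(\varepsilon)}$ be the
band with endpoints
\[
\min\{l_t+\varepsilon,(l_t+u_t)/2\}\quad\text{and}\quad\max\{u_t-\varepsilon,(l_t+u_t)/2\}.
\]

\begin{prop}\label{prop:approx}
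If a band $g$ is almost surely within $\varepsilon$ of $g^*$, then
$\cE_\lambda\big(\overline{g^{(\varepsilon)}}\big)\le8\varepsilon^2$.
\end{prop}

Now let the training sample consist of $n$ independent copies of $(X_{1:T},Y)$.

\begin{thm}\label{thm:rate}
\begin{enumerate}
\item Suppose that one of $N$ given bands is almost surely within $\varepsilon$ of $g^*$.
Replace each band $g$ by $\overline{g^{(\varepsilon)}}$, run Algorithm~\ref{alg}, and let
$\hat g$ be the average of $\hat g_1,\dots,\hat g_{n+1}$. Then
\[
\E\,\cE_\lambda(\hat g)\le8\varepsilon^2+\frac{2\log N}{n+1}.
\]
\item Suppose that $C_T\le1$. Let $\cG$ be a class of bands containing a $1/n$-net of size $N$,
and let $\hat g$ minimize $\sum_i\ell_i$ over $\cG$. With probability at least $1-\alpha$,
\[
\cE_\lambda(\hat g)\le3\inf_{g\in\cG}\cE_\lambda(g)+\frac{22(1+2\lambda)\log(6N/\alpha)}{n}.
\]
\end{enumerate}
\end{thm}

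The first bound is the balance of squared accuracy and metric entropy that governs ordinary
regression \citep{yang}. Its constants involve neither the horizon nor the costs.

\subsection{Meeting the sensitivity and cost constraints}\label{sec:cons}

Scale the costs so that $C_T\le1$. Fix the smallest budget of interest $\gamma_0\in(0,1)$ and
an integer $J\ge1$, and let $\Lambda=\{j/J:1\le j\le\lceil J/(4\gamma_0)\rceil\}$. Suppose that
a band $g_\lambda$ has been fitted for each $\lambda\in\Lambda$, by any method.

We form $K=J|\Lambda|+2$ candidate rules. For each $\lambda\in\Lambda$ and $i\le J$, one
candidate draws $c$ uniformly from $[(i-1)/J,i/J)$ and applies $\delta_c(g_\lambda)$. The other
two stop at time $1$ with $\varphi\equiv0$ and $\varphi\equiv1$. Take an independent random
sample for validation, with $m_y$ members in class $y$, and put
\[
r=\big\{\log(6K/\alpha)/(2\min(m_0,m_1))\big\}^{1/2}.
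\]
Let $\hat\delta_{\beta,\gamma}$ be a mixture of the candidates that minimizes the validation
false positive rate, subject to validation sensitivity at least $\beta+r$ and validation cost
at most $\gamma-r$. This is a linear program. If it is infeasible, use the rule
$\varphi\equiv1$. Empirical constraints are tightened in the same way by \citet{rigollet}.

\begin{thm}\label{thm:cons}
Let $\omega=\max_{\lambda\in\Lambda}\cE_\lambda(g_\lambda)^{1/2}+2/J$. With probability at
least $1-\alpha$ over the validation sample, the following hold simultaneously for all
$\beta\in(0,1)$ and $\gamma\in[\gamma_0,1)$:
\begin{enumerate}
\item $\TPR(\hat\delta_{\beta,\gamma})\ge\beta$ and
$\cost(\hat\delta_{\beta,\gamma})\le\gamma$;
\item $\displaystyle\FPR(\hat\delta_{\beta,\gamma})\le\FPR^*(\beta,\gamma)
+\frac{\omega}{p_0p_1(1-\beta)}+\frac{6r}{\min(1-\beta,\gamma)}$.
\end{enumerate}
\end{thm}

The constraints hold however poor the fits are, and the benchmark is the best of all sequential
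rules. A one-parameter family of fits therefore recovers the two-parameter Pareto front.

\section{Examples}\label{sec:ex}

\subsection{Finite-dimensional models}

Let $C_T\le1$, and let $\cG$ be a closed convex set of bands in a linear space of dimension
$k$. One example is the convex hull of $k$ pretrained recurrent networks, each followed by the
clipping layer \eqref{eq:clip}. Training is then a convex program, and for a convex hull it is a
quadratic program. The volume bound gives a $1/n$-net of size at most $(3n)^k$, so the
estimation term in Theorem~\ref{thm:rate} is
$O\big((1+\lambda)\{k\log n+\log(1/\alpha)\}/n\big)$. If $\cG$ contains the optimal funnels and
$J=n$, Theorem~\ref{thm:cons} gives an excess false positive rate of order
$(k\log n/n)^{1/2}+r$, uniformly in $T$.

\subsection{Smooth decision boundaries}

Let $X_t\in[0,1]^d$, where one coordinate may record the time. Let $\mathcal H$ be a H\"older
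ball of smoothness $s>0$ and radius at least $1$, and fix $p_{\min}\in(0,1/2]$. Let
$\mathcal P$ consist of the laws with $\min(p_0,p_1)\ge p_{\min}$ such that, for every
$\lambda>0$, there are $l,u,m\in\mathcal H$ with
\[
l^*_t=l(X_t),\quad u^*_t=u(X_t)\quad(t<T),\qquad\mu_T=m(X_T)\qquad\text{almost surely.}
\]

\begin{thm}\label{thm:minimax}
Let $\varepsilon_n=n^{-s/(2s+d)}$. For every $\lambda>0$,
\[
\inf_{\hat g}\sup_{\mathcal P}\E\,\cE_\lambda(\hat g)\asymp\varepsilon_n^2,
\]
with constants depending only on $\mathcal H$. If $C_T\le1$ and $\beta,\gamma\in(0,1)$, then
\[
\inf_{\hat\delta}\sup_{\mathcal P}\E\Big[\{\FPR(\hat\delta)-\FPR^*(\beta,\gamma)\}^+
+\{\beta-\TPR(\hat\delta)\}^++\{\cost(\hat\delta)-\gamma\}^+\Big]\asymp\varepsilon_n,
\]
with constants depending only on $\mathcal H,p_{\min},\beta$ and $\gamma$.
\end{thm}

Both minimax risks are thus within constant factors of their values at $T=1$.

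\section{Discussion}\label{sec:disc}

Timely classification can be treated as a regression problem. It has a convex loss that
measures all thresholds together, an exact worst-case price for combining candidates, and
finite-sample constraint guarantees in which the horizon does not appear.

The results have limits. The sharp constant and the fast rates concern risk integrated over
thresholds. At a single operating point a square root is lost, and Theorem~\ref{thm:minimax}
shows that this is unavoidable without further assumptions. The loss is convex in the outputs
of a model but not in the weights of a deep network, and a convex model must itself represent
the memory in \eqref{eq:clip}. We have not analyzed the alternating algorithm of \citet{qiu} or
compared the two methods numerically. Finally, training uses complete trajectories, and the
nesting relies on the ordering of thresholds for a binary outcome. Censored trajectories and
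multiple event types remain open.

\section*{Supplement: Proofs}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs for Section~\ref{sec:rules}}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
If $c\in[L_{t-1},U_{t-1})$, then $c<\operatorname{median}(L_{t-1},x,U_{t-1})$ exactly when
$c<x$. By induction, $\delta_c(g)$ has stopped with $\varphi=1$ by time $t$ exactly when
$c<L_t$, and with $\varphi=0$ exactly when $c\ge U_t$. This proves the first assertion.

Compute all conditional expectations from one fixed sequence of transition kernels, so that the
tower property holds everywhere. By backward induction, all three terms in \eqref{eq:V}, and
hence $V_t$, have difference quotients in $[-1,0]$ as functions of $c$. Also $V_t(0)=\mu_t$ and
$V_t(1)=0$. Therefore $V_t(c)=\mu_t-c$ exactly on $[0,l^*_t]$, and $V_t(c)=0$ exactly on
$[u^*_t,1]$; in particular the boundaries are measurable. Since $V_t(c)\ge(\mu_t-c)^+$, we have
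$l^*_t\le\mu_t\le u^*_t$, with equalities at $t=T$. On $(l^*_t,u^*_t)$ the third term in
\eqref{eq:V} is the maximum, and by continuity it attains the maximum on $[l^*_t,u^*_t)$. So
$\delta_c(g^*)$ always takes a maximizing action, and it is optimal by backward induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
From \eqref{eq:clip}, $L_t\le\max(L_{t-1},l_t)$, $U_t\ge\min(U_{t-1},u_t)$ and
$U_t-L_t\le u_t-l_t$. Hence $\min_tu_t\le Z_g\le\max_tl_t$ and $\ell(\bar g)\le\ell(g)$. The
rule $\delta_c(g)$ has $\varphi=\one(c<Z_g)$ and $C_\tau=\sum_t\Delta_t\one(L_t\le c<U_t)$, so
\[
2\int_0^1\{c(1-Y)\varphi+(1-c)Y(1-\varphi)+\lambda C_\tau\}\,dc
=(Y-Z_g)^2+2\lambda\sum_t\Delta_t(U_t-L_t)=\ell(\bar g).
\]
Take expectations and subtract the same identity for $g^*$. By Proposition~\ref{prop:band},
this gives the equality in \eqref{eq:identity}, and so $\cE_\lambda\ge0$. For $\rho\in(0,1)$,
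the band $(1-\rho)f^*+\rho\bar g$ is a funnel with excess loss
$\rho\,\cE_\lambda(\bar g)-\rho(1-\rho)\E(Z_g-Z^*)^2\ge0$. Divide by $\rho$ and let
$\rho\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The key step is that the combined interval is no wider than the average candidate interval,
even after the weights are tilted by the Brier loss at either endpoint.

\begin{lem}\label{lem:key}
Let $\langle\cdot\rangle$ be a weighted average over finitely many intervals
$[L,U]\subset[0,1]$, and let $W=U-L$. Define $l,u\in[0,1]$ by $\psi(l)=\langle\psi(L)\rangle$
and $\psi(1-u)=\langle\psi(1-U)\rangle$. Then
\[
(u-l)^+\le\min\Big\{\langle W\rangle,\
\frac{\langle W\psi(1-U)\rangle}{\langle\psi(1-U)\rangle},\
\frac{\langle W\psi(L)\rangle}{\langle\psi(L)\rangle}\Big\}.
\]
\end{lem}

\begin{proof}
The function $\psi$ is concave and decreasing on $[0,1]$. Jensen's inequality gives
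$l\ge\langle L\rangle$ and $u\le\langle U\rangle$, which proves the first bound.

Let $h(x)=(-2\log x)^{1/2}$ be the inverse of $\psi$. We claim that
\[
F(x,y)=x\,\{1-h(x)-h(y)\}^+
\]
is convex on $[e^{-1/2},1]^2$. We have $h'(x)=-1/(xh)$ and $h''(x)=-(1-h^2)/(x^2h^3)$. At an
interior point with $F>0$, put $p=h(x)$ and $q=h(y)$, so that $p,q>0$ and $p+q<1$. There
\[
F_{xx}=\frac{1+p^2}{xp^3},\qquad F_{yy}=\frac{x(1-q^2)}{y^2q^3},\qquad F_{xy}=\frac1{yq},
\]
and
\[
F_{xx}F_{yy}-F_{xy}^2=\frac{(1+p^2)(1-q^2)-p^3q}{y^2p^3q^3}>0,
\]
because $1-q^2\ge1-q>p\ge p^3q$. So $F$ is convex near each such point, and locally lies above
its tangent plane. At a point where $F=0$, the zero function is an affine minorant that touches
$F$.

Suppose that $F$ exceeded its chord somewhere on a segment in the open square. Take the first
point of the segment at which the excess is maximal. Near this point the excess is bounded
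above by its maximum and below by an affine function taking the same value there. Hence it is
locally constant, which contradicts the choice of the point. Thus $F$ is convex on the open
square, and by continuity on the closed square.

Jensen's inequality for $F$ at $(x,y)=(\psi(1-U),\psi(L))$ now reads
$\psi(1-u)(u-l)^+\le\langle W\psi(1-U)\rangle$. This is the second bound. Exchanging the two
arguments gives the third.
\end{proof}

\begin{proof}[Proof of part 1]
Let $w_t=u^\pi_t-l^\pi_t$. By \eqref{eq:agg}, $w_t\le\{\tilde u_t(s)-\tilde l_t(s)\}^+$ for
every $s\in[0,2\lambda\Delta_t]$. Since $W^j_T=0$ for all $j$, Lemma~\ref{lem:key} gives
$w_T=0$. Hence $g^\pi$ is a band.

Fix a trajectory and let $Y=1$. Define
\begin{align*}
M_t(s)&=-2\log\sum_j\pi_je^{-A^j_t(s)/2},\\
G_t(s)&=-2\log\sum_j\pi_je^{-A^j_t(s)/2}\,\psi(1-U^j_t)=M_t(s)+\{1-\tilde u_t(s)\}^2.
\end{align*}
Then $M_1(0)=0$, and $G_T(0)$ is the right side of \eqref{eq:mix}. By Lemma~\ref{lem:key},
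\[
M_t'(s)=\langle W_t\rangle_{t,s}\ge w_t,\qquad
G_t'(s)=\frac{\langle W_t\psi(1-U_t)\rangle_{t,s}}{\langle\psi(1-U_t)\rangle_{t,s}}\ge w_t.
\]
Between consecutive times, $M_{t+1}(0)=M_t(2\lambda\Delta_t)$. Also
$G_{t+1}(0)\ge G_t(2\lambda\Delta_t)$, because $U^j_{t+1}\le U^j_t$.

Choose $(t_0,s_0)$ to minimize $\tilde u_t(s)$. Follow $M$ from $(1,0)$ to $(t_0,s_0)$, and
then follow $G$ from $(t_0,s_0)$ to $(T,0)$:
\begin{align*}
G_T(0)&=M_{t_0}(s_0)+\{1-\tilde u_{t_0}(s_0)\}^2+\{G_T(0)-G_{t_0}(s_0)\}\\
&\ge\{1-\tilde u_{t_0}(s_0)\}^2+2\lambda\sum_{t<T}\Delta_tw_t\ \ge\ \ell(g^\pi).
\end{align*}
The last step uses $\min_tu^\pi_t\ge\tilde u_{t_0}(s_0)$. Here $G_T(0)$ is computed from the
funnels $\bar g^j$. For bands that are not funnels, $\ell(\bar g^j)\le\ell(g^j)$ shows that the
right side of \eqref{eq:mix} is at least $G_T(0)$, so \eqref{eq:mix} holds in general.

For $Y=0$, replace $1-U^j_t$ by $L^j_t$, which is also nondecreasing in $t$, and $1-\tilde u$ by
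$\tilde l$. Choose $(t_0,s_0)$ to maximize $\tilde l$, and use the third bound of
Lemma~\ref{lem:key}.

Finally, let $S_i=N^{-1}\sum_j\exp\{-\sum_{i'\le i}\ell_{i'}(g^j)/2\}$. By \eqref{eq:mix},
$\ell_i(\hat g_i)\le-2\log(S_i/S_{i-1})$. Sum over $i$ and bound $S_n$ below by its largest term
to obtain \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of part 2]
\emph{Step 1: two funnels.} Let $\theta=1/\kappa>1/2$. Choose $\mu\in(0,1)$ and
$p\in(0,1-\mu)$ with $2\theta p^2(1-\mu)>1$, and set $\lambda=\mu p/C_2$. Let $Y$ be
Bernoulli$(\mu)$ and independent of $X_1$, and let $X_t=Y$ for $t\ge2$. Every band satisfies
\[
\ell(g)\ge Y(1-u_1)^2+(1-Y)l_1^2+2\mu p\,(u_1-l_1),
\]
with equality if $l_t=u_t=Yu_1+(1-Y)l_1$ for $t\ge2$. The expectation of the right side is
minimized by $u_1=1-p$ and $l_1=\mu p/(1-\mu)<u_1$. Let $f^\circ$ be the resulting optimal
funnel. Let $f'$ be defined in the same way with $u_1=1-p+x$, where $0<x<p$. Then
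\[
D:=\ell(f')-\ell(f^\circ)=2px(\mu-Y)+Yx^2,
\]
and
\[
\E e^{-\theta D}=1+\theta\mu x^2\{2\theta p^2(1-\mu)-1\}+O(x^3).
\]
Fix $x$ so small that $\E e^{-\theta D}>1$. Then fix $\rho\in(0,1)$ so small that
$z=1-\rho+\rho e^{-\theta D}$ has $m:=\E\log z>0$. Put $v=-\E[D\rho e^{-\theta D}/z]$. The
number $\theta v-m$ is the expected Kullback--Leibler divergence of
Bernoulli$(\rho e^{-\theta D}/z)$ from Bernoulli$(\rho)$, so $\theta v\ge m$. Fix $\eta>0$ with
$(3\theta+1)\eta<m$, and set $N=\lfloor e^{\theta n(v-2\eta)}\rfloor$, which tends to infinity.

\emph{Step 2: the best candidate.} Let $X_1$ encode $N$ independent Bernoulli$(\rho)$ variables
$\xi^1,\dots,\xi^N$. Let $g^j$ equal $f'$ if $\xi^j=1$ and $f^\circ$ otherwise. Its total gain
over $f^\circ$ is $H_j=-\sum_i\xi^j_iD_i$. Given the $n$ labels, the gains are independent and
identically distributed.

Tilt the conditional law of $(\xi^1_i)_{i\le n}$ by the density $e^{\theta H_1}/\prod_iz_i$.
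Under the tilted law these variables are independent Bernoulli$(\rho e^{-\theta D_i}/z_i)$. By
the law of large numbers and Chebyshev's inequality, with probability tending to one the labels
are such that $\sum_i\log z_i\ge n(m-\eta)$ and the tilted probability of $|H_1-nv|\le n\eta$
is at least $1/2$. For such labels,
\[
\PP\{H_1\ge n(v-\eta)\mid\text{labels}\}\ge\tfrac12\exp\{n(m-\eta)-\theta n(v+\eta)\}.
\]
The right side multiplied by $N$ tends to infinity, by the choice of $\eta$. So
$\max_jH_j\ge n(v-\eta)$ with probability tending to one.

\emph{Step 3: the algorithm.} The differences $\ell_i(\hat g_i)-\ell_i(f^\circ)$ are bounded
uniformly in $N$ and have nonnegative conditional means given the past. By Azuma's inequality,
their sum is at least $-n\eta$ with probability tending to one. The regret is then at least
$n(v-2\eta)\ge\kappa\log N$.
\end{proof}

\section{Proofs of the remaining results in Section~\ref{sec:est}}

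Throughout, let $D_g=\ell(g)-\ell(f^*)$.

\begin{proof}[Proof of Corollary~\ref{cor:central}]
Combine $f^*$ and $g$ with weights $1-\rho$ and $\rho$. By \eqref{eq:mix} and the optimality of
$f^*$, we have $\E\log(1-\rho+\rho e^{-D_g/2})\le0$. Divide by $\rho$ and let
$\rho\downarrow0$. Since $D_g$ is bounded, $\E e^{-D_g/2}\le1$.

Let $H=\ell(f^*_Q)-\ell(f^*_P)$. The first assertion, applied under $Q$, gives
$\E_Qe^{H/2}\le1$. The variational inequality
$\E_PH/2\le\mathrm{KL}(P\,\|\,Q)+\log\E_Qe^{H/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Write $g'=g^{(\varepsilon)}=(l'_t,u'_t)$. Almost surely, $g'$ is within $2\varepsilon$ of
$g^*$. Also $[l'_t,u'_t)\subset[l^*_t,u^*_t)$, because the first interval is either empty or
equal to $[l_t+\varepsilon,u_t-\varepsilon)$.

Fix $c\in[0,1)$, and write $\delta_c(g')=(\tau',\varphi')$ and
$\delta_c(g^*)=(\tau^*,\varphi^*)$. The inclusion gives $\tau'\le\tau^*$. On $\{\tau^*\ge t\}$,
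\[
V_t(c)=\E[(Y-c)\varphi^*-\lambda(C_{\tau^*}-C_t)\mid X_{1:t}].
\]
Therefore \eqref{eq:risk} yields
\begin{equation}\label{eq:once}
R_{\lambda,c}(\delta_c(g'))-R^*_{\lambda,c}=\E[V_{\tau'}(c)-(\mu_{\tau'}-c)\varphi'].
\end{equation}
Let $q_t=\PP(\varphi^*=1\mid X_{1:t})$. The continuation that is optimal at $c$ is available at
any other threshold $c'$. So on $\{\tau^*\ge t\}$,
\[
V_t(c')\ge V_t(c)+(c-c')q_t,
\]
and by continuity this holds for all $c'$ simultaneously.

If $\tau'=t$ and $\varphi'=0$, then $c\ge u^*_t-2\varepsilon$, and the choice $c'=u^*_t$ gives
$V_t(c)\le2\varepsilon q_t$. If $\tau'=t$ and $\varphi'=1$, then $c<l^*_t+2\varepsilon$, and
the choice $c'=l^*_t$ gives $V_t(c)-(\mu_t-c)\le(c-l^*_t)(1-q_t)\le2\varepsilon(1-q_t)$. Hence
\eqref{eq:once} is at most $2\varepsilon\,\PP(\varphi'\ne\varphi^*)$.

The two decisions differ only when $c$ lies between $Z_{g'}$ and $Z^*$. Integrating over $c$
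and using \eqref{eq:identity}, we get
$\cE_\lambda(\overline{g'})\le4\varepsilon\,\E|Z_{g'}-Z^*|$. The median is $1$-Lipschitz in the
maximum norm, so \eqref{eq:clip} gives $|Z_{g'}-Z^*|\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For part 1, apply \eqref{eq:regret} to $n+1$ independent patients and take expectations. The
band $\hat g_i$ depends only on the first $i-1$ patients. With Proposition~\ref{prop:approx},
this gives $\sum_{i\le n+1}\E\,\cE_\lambda(\hat g_i)\le8(n+1)\varepsilon^2+2\log N$. Convexity
of $\ell$ gives the bound for the average.

For part 2, put $B=1+2\lambda$. Then $|D_g|\le B$, and $\ell$ is $2B$-Lipschitz. Apply the
inequality $e^{-y}-1+y\ge y^2/(2+y^+)$ at $y=D_g/2$. By Corollary~\ref{cor:central},
\[
\E D_g^2\le(4+B)\,\cE_\lambda(g).
\]
Let $\E_n$ denote the sample mean, and put $x=\log(2N/\alpha)$. By Bernstein's inequality
\citep[Theorem~2.10]{blm}, with probability at least $1-\alpha$ every $g$ in the net satisfies
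\[
|\E_nD_g-\cE_\lambda(g)|\le\Big(\frac{2x\,\E D_g^2}{n}\Big)^{1/2}+\frac{Bx}{3n}
\le\frac{\cE_\lambda(g)}2+\frac{(4+4B/3)x}{n}.
\]
By the Lipschitz property, every $g\in\cG$ then satisfies
$|\E_nD_g-\cE_\lambda(g)|\le\cE_\lambda(g)/2+\zeta$, where $\zeta=\{(4+4B/3)x+5B\}/n$. Since
$\E_nD_{\hat g}\le\E_nD_g$, it follows that $\cE_\lambda(\hat g)\le3\cE_\lambda(g)+4\zeta$.
Finally, $4\zeta\le22B(1+x)/n\le22B\log(6N/\alpha)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Apply Hoeffding's inequality to the three operating characteristics of each candidate,
conditioning on the labels for the two class-specific rates. With probability at least
$1-\alpha$, all $3K$ validation estimates are within $r$ of their true values, and so are those
of all mixtures. Part 1 follows, since the rule $\varphi\equiv1$ is always feasible. For part 2
we may assume that $\omega<1$.

\emph{Step 1: every weighted risk is nearly minimized by a mixture.} Let $c\in[0,1]$ and
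$0\le\lambda\le1/(4\gamma_0)$. Take $\lambda'\in\Lambda$ with $0\le\lambda'-\lambda\le1/J$, and
write $\cE=\cE_{\lambda'}(g_{\lambda'})$. Choose a union $I$ of consecutive grid cells whose
closure contains $c$ and whose length $h>0$ lies in $[\cE^{1/2},\cE^{1/2}+1/J]$. Let $\delta_I$
apply $\delta_{c'}(g_{\lambda'})$ with $c'$ uniform on $I$. This is a mixture of candidates.

For any rule, $\partial R_{\lambda,c}/\partial c=\PP(\varphi=1)-p_1$. The difference between
the risks of two rules is therefore $1$-Lipschitz in $c$. With \eqref{eq:identity}, this shows
that for every rule $\delta$,
\[
R_{\lambda,c}(\delta_I)\le R_{\lambda',c}(\delta_I)
\le R_{\lambda',c}(\delta)+\frac{\cE}{2h}+\frac h2\le R_{\lambda,c}(\delta)+\omega.
\]

\emph{Step 2: separation.} Associate with each rule the vector
$(p_0\FPR,\ p_1(1-\TPR),\ \cost)$. Let $\delta$ be feasible for \eqref{eq:np}. We claim that
the vector of some mixture is coordinatewise at most
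\[
v=\big(p_0\FPR(\delta)+\omega,\ p_1(1-\beta)+\omega,\ \gamma\big).
\]
Otherwise, $v$ can be strictly separated from the closed convex set obtained by adding
$\mathbb R^3_+$ to the vectors of mixtures. This gives a nonzero $w\ge0$ whose inner product
with $v$ is smaller than its inner product with the vector of every mixture.

The constant rules have cost zero, so the first two coordinates of $w$ cannot both vanish. We
may thus take $w=(c,1-c,\lambda)$. If $\lambda>1/(4\gamma)$, one constant rule has risk
$\min\{cp_0,(1-c)p_1\}\le1/4<w\cdot v$, a contradiction. If $\lambda\le1/(4\gamma)$, Step 1
gives a mixture with risk at most $R_{\lambda,c}(\delta)+\omega\le w\cdot v$, again a
contradiction.

\emph{Step 3: restoring feasibility.} Let
\[
\rho=\frac{\omega/p_1+2r}{1-\beta}+\frac{2r}{\gamma}.
\]
If $\rho\ge1$, the asserted bound is trivial. Otherwise, use the rule $\varphi\equiv1$ with
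probability $\rho$ and the mixture from Step 2 with probability $1-\rho$. The result has
sensitivity at least $\beta+2r$ and cost at most $\gamma-2r$, so it is feasible for the linear
program. Hence
\[
\FPR(\hat\delta_{\beta,\gamma})\le\FPR(\delta)+\omega/p_0+\rho+2r.
\]
Take the infimum over $\delta$ and use $1/p_0+1/p_1=1/(p_0p_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bounds.} The ball $\mathcal H$ has a uniform $\varepsilon$-net of log-size
$O(\varepsilon^{-d/s})$ \citep[Theorem~2.7.1]{vdvw}. Each triple $(l,u,m)$ from the net defines
a band, after truncating to $[0,1]$ and sorting the two endpoints. One of these bands is almost
surely within $\varepsilon$ of $g^*$. Part 1 of Theorem~\ref{thm:rate} with
$\varepsilon=\varepsilon_n$ gives the first upper bound.

For the second, split the sample in half, and take $\gamma_0=\gamma$ and $J=n$. For each
$\lambda\in\Lambda$, minimize the training loss over the narrowed and clipped net. Apply
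Proposition~\ref{prop:approx} and part 2 of Theorem~\ref{thm:rate} with
$\alpha=1/(n|\Lambda|)$. They give $\omega=O(\varepsilon_n)$ with probability at least $1-1/n$.
Now apply Theorem~\ref{thm:cons} with $\alpha=1/n$. Outside an event of exponentially small
probability, $r=O((\log n/n)^{1/2})=O(\varepsilon_n)$. The criterion is bounded by $3$, so the
exceptional events contribute $O(1/n)$.

\emph{Lower bounds.} We use Assouad's method on laws for which waiting brings no information.
Let $X_1$ be uniform on $[0,1]^d$, let $X_t=X_1$ for all $t$, and let
\[
\PP(Y=1\mid X_1=x)=\mu_\sigma(x)=\tfrac12+h^s\sum_j\sigma_j\,\chi(x/h-j),
\qquad\sigma_j\in\{-1,1\}.
\]
Here $1/h$ is an integer and $j$ ranges over $\{0,\dots,1/h-1\}^d$. The function $\chi\ne0$ is
smooth, supported in the open unit cube, and odd under $x_1\mapsto1-x_1$. It is scaled so that
$|\chi|\le1/4$ and every $\mu_\sigma$ lies in $\mathcal H$. Then $p_1=1/2$ and
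$l^*_t=u^*_t=Z^*=\mu_\sigma(X_1)$, so these laws belong to $\mathcal P$.

For a decision $\varphi$, put $\Gamma(\varphi)=\E[(\mu_\sigma-1/2)\varphi]=(\TPR-\FPR)/4$. Its
maximum is $A=h^s\|\chi\|_1/2$, attained by $\varphi_\sigma=\one(\mu_\sigma>1/2)$. By Pinsker's
inequality, changing one sign $\sigma_j$ changes the law of the sample by at most
$v=C(nh^{2s+d})^{1/2}$ in total variation, with $C$ depending only on $\chi$. In each cell,
pair the sign vectors that differ only in that cell. This shows that any fitted decision
$\hat\varphi$ has $\E\Gamma(\hat\varphi)\le vA$ on average over uniformly distributed $\sigma$.

For a fitted band, take $\hat\varphi=\one(Z_{\hat g}>1/2)$. Wherever
$\hat\varphi\ne\varphi_\sigma$, we have $|Z_{\hat g}-\mu_\sigma|\ge|\mu_\sigma-1/2|$. By
\eqref{eq:identity},
$\cE_\lambda(\hat g)^{1/2}\ge\|Z_{\hat g}-\mu_\sigma\|_1\ge A-\Gamma(\hat\varphi)$. Choose
$h\asymp n^{-1/(2s+d)}$ with $v\le1/2$. Then the average of $\E\,\cE_\lambda(\hat g)$ is at
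least $A^2/4\asymp\varepsilon_n^2$.

For the constrained problem, let $\rho=\min(\beta,1-\beta)$. At time $1$, use $\varphi_\sigma$
with probability $\rho$, and otherwise toss a coin chosen to make the overall sensitivity equal
to $\beta$. This rule has cost zero, so $\FPR^*(\beta,\gamma)\le\beta-4\rho A$. Every fitted
rule therefore satisfies
\[
\{\FPR(\hat\delta)-\FPR^*(\beta,\gamma)\}+\{\beta-\TPR(\hat\delta)\}
\ge4\rho A-4\Gamma(\hat\varphi).
\]
Choose $h\asymp n^{-1/(2s+d)}$ with $v\le\rho/2$. The right side then has average expectation
at least $2\rho A\asymp\varepsilon_n$. \qed

\end{document}
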